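# EXISTENCE AND APPROXIMATION OF FIXED POINTS OF GENERALIZED ASYMPTOTICALLY NONEXPANSIVE MAPPINGS WITHOUT UNIFORM CONVEXITY

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct a hybrid method for countable families of continuous quasi-nonexpansive mappings that have a common fixed point. It converges strongly in every reflexive, strictly convex Banach space. Under the Kadec–Klee property it also converges for generalized asymptotically quasi-nonexpansive mappings with known constants. We then show that no rate of decay of these constants can replace geometric assumptions. For any prescribed $k_n>1$ with $k_n\to1$, there is a strictly convex, uniformly smooth renorming of $\ell_2$ in which no deterministic method based on point evaluations approximates a fixed point of every uniformly Lipschitzian asymptotically quasi-nonexpansive mapping with these constants. There is also a renorming of $L^1$ with normal structure in which an asymptotically nonexpansive self-mapping of a weakly compact convex set, with these constants, has no fixed point. Thus Kirk's theorem for weakly compact sets does not extend to asymptotically nonexpansive mappings.

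2020 *Mathematics Subject Classification.* 47H09, 47H10, 47J26, 46B20.

*Key words and phrases.* generalized asymptotically quasi-nonexpansive mapping, hybrid method, common fixed point, normal structure, Kadec–Klee property.

## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Banach space $E$, and $F(T)$ is the fixed point set of $T:C\to C$. By *constants* we mean sequences $k_n\ge1$ and $c_n\ge0$ with $k_n\to1$ and $c_n\to0$. The mapping $T$ is called

(i) *generalized asymptotically nonexpansive* [21], with these constants, if
$$\|T^nx-T^ny\|\le k_n\|x-y\|+c_n\qquad(x,y\in C,\ n\in\mathbb N);$$

(ii) *generalized asymptotically quasi-nonexpansive* [21] if $F(T)\ne\emptyset$ and the same inequality holds for $x\in C$ and $y\in F(T)$;

(iii) *asymptotically nonexpansive*, or *asymptotically quasi-nonexpansive*, if (i), or (ii), holds with $c_n\equiv0$;

(iv) *nonexpansive*, or *quasi-nonexpansive*, if in addition $k_n\equiv1$;

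(v) *uniformly $L$-Lipschitzian* if every power $T^n$ is $L$-Lipschitzian.

Much of the work on these classes carries theorems about nonexpansive mappings over to them, often under a condition such as $\sum(k_n-1)<\infty$ and $\sum c_n<\infty$. We determine how far this can go for two basic theorems, one on existence and one on approximation.

In 1965, Kirk obtained the following existence theorem.

**Theorem 1.1** ([13]). *If $C$ is weakly compact and $E$ has normal structure, then every nonexpansive $T:C\to C$ has a fixed point.*

In 1972, Goebel and Kirk treated asymptotically nonexpansive mappings under a stronger hypothesis on the space.

**Theorem 1.2** ([9]). *If $C$ is bounded and $E$ is uniformly convex, then every asymptotically nonexpansive $T:C\to C$ has a fixed point.*

For weakly compact $C$, uniform convexity was later replaced by near uniform convexity [24], the uniform Opial condition [15], or uniform normal structure [12]. Wiśnicki [23] showed that the super fixed point properties for the two classes coincide. Behind these results is a long-standing problem (see, for example, [12, 14, 23]), to which we know of no earlier answer.

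**Question 1.** Does Theorem 1.1 hold for asymptotically nonexpansive mappings?

We turn to approximation. In Hilbert spaces, Nakajo and Takahashi [17] in 2003 and Takahashi, Takeuchi and Kubota [22] in 2008 obtained strong convergence by projecting onto sets cut out by inequalities $\|y-z\|\le\|x-z\|$. Bauschke, Chen and Wang [2] treated quasi-nonexpansive mappings in this way without demiclosedness. In 2013, continuing [5], Cholamjiak, Cholamjiak and Suantai [4] combined shrinking projections with W-mappings. Their scheme addresses an equilibrium problem together with countably many uniformly Lipschitzian generalized asymptotically quasi-nonexpansive mappings.

The auxiliary results of [4] are stated in Banach spaces, but its convergence theorem is set in a Hilbert space. Elsewhere the cuts need not be convex. Banach space versions of the hybrid method typically assume full nonexpansiveness and uniform convexity [16], or replace the norm by a Lyapunov functional that makes the cuts convex [19].

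**Question 2.** Is there a strongly convergent method for the families in [4] outside Hilbert spaces? Does a method for quasi-nonexpansive mappings always have a counterpart for this larger class?

Call the constants *exact* if $k_N=1$ and $c_N=0$ for at least one $N$. Our main result is the following. The term *method* is defined in Section 2.

**Theorem 1.3.** *For given constants $\{k_n\}$ and $\{c_n\}$, the following are equivalent.*

(a) *The constants are exact.*

(b) *Whenever $C$ is weakly compact and $E$ has normal structure, every uniformly Lipschitzian generalized asymptotically nonexpansive $T:C\to C$ with these constants has a fixed point.*

(c) *Whenever $E$ is reflexive and strictly convex, some method on $C$ converges strongly to a common fixed point for every countable family of continuous generalized asymptotically quasi-nonexpansive mappings that has these constants and a common fixed point.*

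(d) *Whenever $C$ is weakly compact and $E$ is separable and uniformly convex in every direction, some Borel method on $C$ converges weakly to a fixed point for every uniformly Lipschitzian generalized asymptotically nonexpansive mapping that has these constants and a fixed point.*

So Question 1 and the second part of Question 2 have negative answers, however fast the constants converge. In particular, the weak fixed point property for nonexpansive mappings does not imply the same property for asymptotically nonexpansive mappings. Our counterexample to (b) is in a nonreflexive space. It does not address the reflexive version of Question 1; for nonexpansive mappings in reflexive spaces, see the recent preprint [18].

The first part of Question 2 has a positive answer for arbitrary known constants in every reflexive, strictly convex space with the Kadec–Klee property (Theorem 4.1). The key is that, in the limit, the distance to the nonconvex shrinking sets estimates the distance to the solution set within a factor of two. Theorem 5.3 shows that the Kadec–Klee property cannot be omitted, even for uniformly smooth norms arbitrarily close to a Hilbert norm.

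## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $|\cdot|$ for Hilbert norms. The set $C$ is *boundedly weakly compact* if its intersections with closed balls are weakly compact. This holds if $C$ is weakly compact or $E$ is reflexive. The space $E$

- has *normal structure* if each bounded convex set $D$ with more than one point contains an $x$ with $\sup_{y\in D}\|x-y\|<\operatorname{diam}D$;
- is *uniformly convex in every direction* (UCED) if, for each $v\neq0$, the conditions $\|x_n\|,\|y_n\|\le1$, $\|x_n+y_n\|\to2$ and $x_n-y_n=t_nv$ imply $t_n\to0$;
- is *locally uniformly convex* if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ implies $x_n\to x$;
- has the *Kadec–Klee property* if $x_n\rightharpoonup x$ and $\|x_n\|\to\|x\|$ imply $x_n\to x$;
- satisfies *Opial's condition* if $\liminf\|x_n\|<\liminf\|x_n+x\|$ whenever $x_n\rightharpoonup0$ and $x\ne0$.

UCED spaces are strictly convex. Locally uniformly convex spaces are strictly convex and have the Kadec–Klee property.

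A *method* on $C$ consists of functions $\varphi_n:C^{n-1}\to\mathbb N\times C$ and $\psi_n:C^n\to C$. Applied to a family $\{T_i\}$, it produces
$$(i_n,u_n)=\varphi_n(y_1,\dots,y_{n-1}),\qquad y_n=T_{i_n}u_n,\qquad x_n=\psi_n(y_1,\dots,y_n).$$
Convergence of the method means convergence of $\{x_n\}$. A single mapping is treated as a constant family. The functions are arbitrary and may depend on $E$, $C$ and the constants. By repeating outputs, this definition covers every deterministic iteration in $C$ that evaluates the mappings finitely often in each step. For separable $E$, the method is *Borel* if all $\varphi_n$ and $\psi_n$ are Borel.

The first lemma is a renorming device of Zizler.

**Lemma 2.1** ([25]). *Suppose that $\|x\|^2=g(x)+|Ax|^2$, where $g$ is convex and $A$ is an injective bounded linear operator from $E$ into a Hilbert space. Then $E$ is UCED and has normal structure.*

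*Proof.* The parallelogram law gives
$$\Big\|\frac{x+y}2\Big\|^2\le\frac{\|x\|^2+\|y\|^2}2-\frac{|A(x-y)|^2}4 .$$
The first assertion follows at once. If $x\ne y$ belong to a convex set of diameter $d$, the squared distance from their midpoint to any point of the set is at most $d^2-|A(x-y)|^2/4$. □

**Lemma 2.2** (Kadec; see [7, Chapter II]). *Every separable Banach space has an equivalent locally uniformly convex norm.*

**Lemma 2.3** ([3, 13]). *If $C$ is weakly compact, $E$ has normal structure and $S:C\to C$ is nonexpansive, then there is a nonexpansive retraction of $C$ onto $F(S)$.*

Let $\mathbb S$ be the set of nonempty finite sequences of positive integers. The length of $s\in\mathbb S$ is $|s|$, and $\alpha|n$ denotes the first $n$ terms of a sequence $\alpha$. Let $\Theta$ be the set of subsets of $\mathbb S$, with the compact topology of $\{0,1\}^{\mathbb S}$. Put
$$[\theta]=\{\alpha\in\mathbb N^{\mathbb N}:\alpha|n\in\theta\text{ for all }n\},\qquad\Theta_\infty=\{\theta\in\Theta:[\theta]\ne\emptyset\}.$$
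Since the ill-founded trees form a complete analytic set, we have the following.

**Lemma 2.4** ([11, Theorem 27.1]). *The set $\Theta_\infty$ is not Borel.*

For $f:C\times C\to\mathbb R$, put $EP(f)=\{x\in C:f(x,y)\ge0\text{ for all }y\in C\}$.

**Lemma 2.5** ([6]). *Let $E$ be a Hilbert space. Suppose that, for all $x,y,z\in C$,*

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) *$f(x,\cdot)$ is convex and lower semicontinuous.*

*Then each $x\in C$ determines a unique $u=R_fx\in C$ such that $f(u,y)+\langle y-u,u-x\rangle\ge0$ for all $y\in C$. The mapping $R_f$ is nonexpansive and $F(R_f)=EP(f)$.*

## 3. Lemmas on families of mappings

Our convergence theorem uses three hypotheses.

(H1) $E$ is strictly convex and $C$ is boundedly weakly compact.

(H2) The mappings $T_i:C\to C$, $i\in\mathbb N$, are continuous, $\Omega=\bigcap_iF(T_i)$ is nonempty, and
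$$\|T_i^mx-p\|\le k_{i,m}\|x-p\|+c_{i,m}\qquad(x\in C,\ p\in\Omega,\ i,m\in\mathbb N),$$
where $\{k_{i,m}\}_m$ and $\{c_{i,m}\}_m$ are constants for each $i$.

(H3) Either $E$ has the Kadec–Klee property, or the constants of each $T_i$ are exact.

No uniformity in $i$ is assumed. The next proof uses a penalized form of Edelstein's asymptotic center [8].

**Lemma 3.1.** *Assume (H1)–(H3). Let $\{q_j\}\subset C$ have a closure $D$ that is convex and invariant under every $T_i$. Put*
$$C_n=\Big\{z\in C:\|T_i^mq_j-z\|<k_{i,m}\|q_j-z\|+c_{i,m}+\tfrac1n\ \text{ for all }i,j,m\le n\Big\}.\tag{3.1}$$
*Then $\Omega\cap D\ne\emptyset$. For each $a\in D$, the numbers $\operatorname{dist}(a,C_n)$ increase to a limit $\delta(a)$, and*
$$\delta(a)\le\operatorname{dist}(a,\Omega\cap D)\le2\delta(a).\tag{3.2}$$

*Proof.* We have $\Omega\subset C_{n+1}\subset C_n$. Hence $\delta(a)$ exists, is finite, and satisfies the first inequality.

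Choose $z_n\in C_n$ with $\|z_n-a\|\to\delta(a)$, and put $\tau(x)=\limsup_n\|x-z_n\|$. This function is convex and $1$-Lipschitzian, and $\tau(a)=\delta(a)$. By (3.1),
$$\tau(T_i^mx)\le k_{i,m}\tau(x)+c_{i,m}\tag{3.3}$$
for $x=q_j$. By continuity, (3.3) holds for all $x\in D$.

Fix $p\in\Omega$ and $\varepsilon>0$, and consider
$$\Phi(x)=\tau(x)+\varepsilon\|x-p\|^2\qquad(x\in D).$$
By (H1), $\Phi$ is strictly convex and has weakly compact sublevel sets. So it has a unique minimizer $u\in D$. We claim that $u\in\Omega$.

Fix $i$ and put $y_m=T_i^mu$. From (3.3) and (H2),
$$\limsup_m\tau(y_m)\le\tau(u),\qquad\limsup_m\|y_m-p\|\le\|u-p\|.\tag{3.4}$$
Thus $\{y_m\}$ is a bounded minimizing sequence for $\Phi$. Each of its weak subsequential limits minimizes $\Phi$, so $y_m\rightharpoonup u$.

Suppose that $E$ has the Kadec–Klee property. By (3.4) and weak lower semicontinuity, $\|y_m-p\|\to\|u-p\|$. Hence $y_m\to u$, and $T_iu=\lim_m y_{m+1}=u$.

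Suppose instead that $k_{i,N}=1$ and $c_{i,N}=0$. Then $\Phi(y_N)\le\Phi(u)$, so $y_N=u$. The sequence $\{y_m\}$ is periodic and converges weakly to $u$. It is therefore constant, and again $T_iu=u$.

This proves the claim. Since $\tau(u)\le\Phi(u)\le\Phi(a)$, we obtain
$$\|u-a\|\le\tau(u)+\tau(a)\le2\delta(a)+\varepsilon\|a-p\|^2 .$$
As $\varepsilon$ is arbitrary, (3.2) follows. □

The second lemma will be used to rule out methods.

**Lemma 3.2.** *Let $E$ be separable and $C$ weakly compact. Let $T_\theta:C\to C$, $\theta\in\Theta$, be such that $(\theta,x)\mapsto T_\theta x$ is Borel, and such that $F(T_\theta)\ne\emptyset$ exactly when $\theta\in\Theta_\infty$.*

(i) *No Borel method converges weakly to a point of $F(T_\theta)$ for every $\theta\in\Theta_\infty$.*

(ii) *If $\{T_\theta x:\theta\in\Theta\}$ is countable for each $x\in C$, then no method at all does so.*

*Proof.* Let $x_n(\theta)$ be the outputs of the method applied to $T_\theta$. In case (i) they are Borel functions of $\theta$, by induction.

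In case (ii), we show inductively that the list $(y_1,\dots,y_n)$ of answers is Borel in $\theta$ and takes countably many values. The level sets of $(y_1,\dots,y_{n-1})$ form a countable Borel partition of $\Theta$. On each part $u_n$ is constant, so $y_n=T_\theta u_n$ is Borel and countably valued there. Hence $x_n$ is Borel in this case too.

The weak topology of $C$ is compact and metrizable. It has the same Borel sets as the norm topology, because every norm open set is a countable union of closed balls. So the set of $\theta$ for which $\{x_n(\theta)\}$ converges weakly is Borel, and the limit $x(\theta)$ is a Borel function on it. Consequently
$$G=\{\theta:x(\theta)\text{ exists and }T_\theta x(\theta)=x(\theta)\}$$
is a Borel subset of $\Theta$ contained in $\Theta_\infty$. By Lemma 2.4, $G\ne\Theta_\infty$. □

Next we describe isometries of the kind introduced by Alspach [1] and developed by Schechtman [20]. What matters for us is property (ii) of Lemma 3.3.

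Give $[0,1]$ and $Y=[0,1)^{\mathbb N}$ their usual probability measures, and put $X=L^1([0,1]\times Y)$. This space is linearly isometric to $L^1[0,1]$. Write $\sigma\omega=(\omega_2,\omega_3,\dots)$ for $\omega\in Y$. For $j\ge0$, let $M_j$ be the conditional expectation given $(t,\omega_1,\dots,\omega_j)$. Then $\|M_j\|\le1$ and $M_jx\to x$ for each $x\in X$. We identify the range of $M_0$ with $L^1[0,1]$.

Let $B$ be a nonempty closed convex subset of $\{b\in L^1[0,1]:0\le b\le1\}$, and let $h:[0,1]\to\{1,2\}$ be measurable. Define
$$K_B=\{f\in X:0\le f\le2,\ M_0f\in B\},$$
$$(T_hf)(t,\omega)=h(t)\Big\lfloor\frac{f(t,\sigma\omega)}{h(t)}+\omega_1\Big\rfloor .\tag{3.5}$$
Thus $T_h$ shifts $f$ and rounds it at random to a multiple of $h(t)$.

**Lemma 3.3.** *The set $K_B$ is nonempty, convex and weakly compact, and $T_h$ maps it into itself. For $f,g\in K_B$ and $n\in\mathbb N$:*

(i) $\|T_h^nf-T_h^ng\|_1=\|f-g\|_1$;

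(ii) $M_jT_h^nf=M_0f$ *for* $0\le j<n$;

(iii) $F(T_h)=\{b\in B:b(t)\in h(t)\mathbb Z\text{ a.e.}\}$.

*Proof.* The set $K_B$ contains $B$ and is bounded, closed and convex in $L^2$. So it is weakly compact in $L^2$, and hence in $X$.

For real $u$ and $v$ we have
$$\int_0^1\lfloor u+\xi\rfloor\,d\xi=u,\qquad\int_0^1\big|\lfloor u+\xi\rfloor-\lfloor v+\xi\rfloor\big|\,d\xi=|u-v|.$$
The second identity follows from the first by monotonicity. Integrate first in $\omega_1$, and recall that $\sigma$ preserves the measure. This gives $M_0T_hf=M_0f$ and $\|T_hf-T_hg\|_1=\|f-g\|_1$. Since $2/h(t)$ is an integer and $\omega_1<1$, we also have $0\le T_hf\le2$. Hence $T_h(K_B)\subset K_B$, and (i) holds.

The values of $T_hf$ lie in $h(t)\mathbb Z$, so further rounding leaves them unchanged. Therefore
$$(T_h^nf)(t,\omega)=(T_hf)(t,\sigma^{n-1}\omega).$$
This function does not depend on $\omega_1,\dots,\omega_{n-1}$, which proves (ii).

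If $T_hf=f$, then (ii) gives $M_jf=M_0f$ for all $j$. Thus $f=M_0f\in B$, and its values lie in $h(t)\mathbb Z$. The converse is immediate from (3.5). □

The last lemma is a parametrized version of the classical fixed point free shift on the Hilbert ball (see [10]). Let $R$ be the right shift on $\ell_2$. For $y\in\ell_2$ put $S_0y=0$, and for $a>0$ put
$$V(a,y)=\big((a-|y|)^+,y_1,y_2,\dots\big),\qquad S_ay=a\,\frac{V(a,y)}{|V(a,y)|}.$$

**Lemma 3.4.** *For $a,a'\ge0$ and $y,y'\in\ell_2$:*

(i) $|S_ay|=a$ *and* $S_a^ny=R^{n-1}S_ay$;

(ii) $S_ay=y$ *if and only if $a=0$ and $y=0$;*

(iii) $|S_ay-S_{a'}y'|\le4|a-a'|+6|y-y'|$.

*Proof.* Since $|V(a,y)|\ge a/\sqrt2$, the mapping is well defined. If $|y|=a$, then $S_ay=Ry$. This gives (i), and also (ii), because $R$ fixes only $0$.

Part (iii) is clear if $aa'=0$. Otherwise write $V=V(a,y)$ and $V'=V(a',y')$. Then $|V-V'|\le|a-a'|+2|y-y'|$, and
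$$|S_ay-S_{a'}y'|\le|a-a'|+\frac{2a|V-V'|}{|V|}\le|a-a'|+3|V-V'|.\qquad\square$$

## 4. Strong convergence theorems

Choose $x_0\in C$ and put $q_1=x_0$. Generate $q_2,q_3,\dots$ by a schedule fixed in advance, in which each $q_j$ is either $T_iq_r$ or $(q_r+q_{r'})/2$ with $r,r'<j$, and each such operation is eventually performed. For continuous $T_i$, the closure $D$ of $\{q_j\}$ is convex and invariant. Define $C_n$ by (3.1).

At stage $n$, choose $v_{n,1},v_{n,2},\dots$ successively. The point $v_{n,l}$ is the $q_j$ with the least index $j\le n$ such that
$$\begin{cases}\operatorname{dist}(q_j,C_n)\le2^{-l},\\[2pt]\|q_j-v_{n,l-1}\|\le2^{3-l}\quad\text{if }l\ge2.\end{cases}\tag{4.1}$$
Stop after $l=n$, or earlier if no index qualifies. Let $x_n$ be the last point chosen, with $x_n=x_0$ if none was chosen. Keeping the least index not yet refuted is the finite injury idea of computability theory.

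**Theorem 4.1.** *Assume (H1)–(H3). Then the sequence $\{x_n\}$ generated by (4.1) converges strongly to a point of $\Omega$. The construction is a method, and it is Borel if $E$ is separable.*

*Proof.* The argument has four steps.

**Step 1.** *Construction of a limiting chain.* Let $v_l$ be the $q_j$ with the least index $j=j_l$ such that
$$\delta(q_j)\le2^{-l},\qquad\|q_j-v_{l-1}\|\le2^{3-l}\quad\text{if }l\ge2.\tag{4.2}$$
We check that such an index exists. For $l=1$, take $q_j$ close to a point of $\Omega\cap D$ and use (3.2). If $v_{l-1}$ has been chosen, then (3.2) gives
$$\operatorname{dist}(v_{l-1},\Omega\cap D)\le2^{2-l}<2^{3-l}.$$
Choose $p\in\Omega\cap D$ with $\|p-v_{l-1}\|<2^{3-l}$. Every $q_j$ sufficiently close to $p$ satisfies (4.2).

**Step 2.** *For each $l$, the point $v_{n,l}$ is defined and equals $v_l$ for all large $n$.* We use induction on $l$. Take $n\ge\max\{l,j_l\}$ so large that the earlier levels have stabilized. The second conditions in (4.1) and (4.2) then agree. The index $j_l$ qualifies, since $\operatorname{dist}(q_{j_l},C_n)\le\delta(q_{j_l})$.

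Each $j<j_l$ either violates the second condition or has $\delta(q_j)>2^{-l}$. In the latter case it violates the first condition in (4.1) for all large $n$. There are finitely many such $j$, so the assertion follows.

**Step 3.** *Convergence.* By Step 2 and (4.1), for each $l$ and all large $n$,
$$\|x_n-v_l\|\le\sum_{r>l}2^{3-r}=2^{3-l}.$$
Hence $\{x_n\}$ is Cauchy. By (3.2), its limit $x^*$ satisfies $\operatorname{dist}(x^*,\Omega)\le2^{3-l}+2^{1-l}$ for every $l$. Since $\Omega$ is closed, $x^*\in\Omega$.

**Step 4.** *The construction is a method.* Stage $n$ uses only the points $q_j$ and $T_i^mq_j$ with $i,j,m\le n$, which require finitely many evaluations. Suppose that $E$ is separable. Since $C_n$ is relatively open in $C$, the infimum defining $\operatorname{dist}(q_j,C_n)$ may be restricted to a fixed countable dense subset of $C$, with $\inf\emptyset=\infty$. It is thus a Borel function of the evaluated points, and so is $x_n$. □

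The method uses the constants, and it uses distances to sets that need not be convex. We claim no rate of convergence, and the limit need not be the point of $\Omega$ nearest to $x_0$.

**Corollary 4.2.** *Let $\{T_i\}$ be continuous self-mappings of $C$ with a common fixed point. Then (4.1) converges strongly to a common fixed point in each of the following cases:*

(i) *$E$ is reflexive and strictly convex, each $T_i$ is quasi-nonexpansive, and $k_{i,m}=1$, $c_{i,m}=0$;*

(ii) *$E$ is reflexive and locally uniformly convex, and each $T_i$ is generalized asymptotically quasi-nonexpansive with constants $k_{i,m}$, $c_{i,m}$.*

*Proof.* Hypotheses (H1)–(H3) hold in both cases. □

Case (ii) includes all uniformly convex spaces, and in particular $L^p$ for $1<p<\infty$.

**Corollary 4.3.** *Let $E$ be a Hilbert space, let $f$ satisfy (A1)–(A4), and let $\{T_i\}$ be continuous generalized asymptotically quasi-nonexpansive self-mappings of $C$ with given constants. If $\bigcap_iF(T_i)\cap EP(f)$ is nonempty, then (4.1), applied to $R_f,T_1,T_2,\dots$, converges strongly to a point of this set.*

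*Proof.* Combine Lemma 2.5 with Corollary 4.2(ii). □

## 5. Nonexistence theorems

In Theorems 5.1–5.3, $\{\lambda_n\}$ is an arbitrary sequence with $1<\lambda_n\le2$ and $\lambda_n\to1$. Put
$$w_j=\frac{2^{-j}}{10}\min_{n\le j}(\lambda_n^2-1)\qquad(j\ge1).$$
Then $w_j>0$ and
$$10\sum_{j\ge n}w_j\le\lambda_n^2-1\qquad(n\in\mathbb N).\tag{5.1}$$
In particular, $\sum_{j\ge1}w_j\le3/10$.

We also fix an injective linear operator $J:X\to\ell_2$ with $|Jx|\le\|x\|_1$. One may take $Jx=(2^{-j}x_j^*(x))_j$, where the $x_j^*$ have norm one and separate the points of $X$.

The first theorem answers Question 1.

**Theorem 5.1.** *There is an equivalent norm on $L^1[0,1]$, with $\|x\|_1\le\|x\|\le\lambda_1\|x\|_1$, that is UCED, is locally uniformly convex and has normal structure, and for which the following holds. Some weakly compact convex set $C$ of diameter at most $4$ admits a fixed point free mapping $T:C\to C$ with*
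$$\|T^nf-T^ng\|\le\lambda_n\|f-g\|\qquad(f,g\in C,\ n\in\mathbb N).$$

*Proof.* We work in $X$.

**Step 1.** *The norm.* By Lemma 2.2, choose an equivalent locally uniformly convex norm $\nu\le\|\cdot\|_1$. Put $w_0=1-\sum_{j\ge1}w_j$ and
$$Q_j(x)=\big(\|x-M_jx\|_1+\|M_jx\|_1\big)^2+\nu(M_jx)^2+|JM_jx|^2,$$
$$\|x\|^2=w_0\|x\|_1^2+\sum_{j\ge1}w_jQ_j(x).$$
This is an $\ell_2$-sum of seminorms. We have $\|x\|_1^2\le Q_j(x)\le11\|x\|_1^2$, and $Q_j(x)=\|x\|_1^2$ if $M_jx=0$. Hence $\|x\|\ge\|x\|_1$ for all $x$, and (5.1) gives
$$\|x\|\le\lambda_n\|x\|_1\quad\text{whenever }M_jx=0\text{ for }1\le j<n.\tag{5.2}$$
The case $n=1$ is the stated equivalence of norms.

**Step 2.** *Its geometry.* The operator $x\mapsto(\sqrt{w_j}\,JM_jx)_{j\ge1}$ is injective, because $M_jx\to x$. By Lemma 2.1, the norm is UCED and has normal structure.

Suppose that $2\|x\|^2+2\|x_r\|^2-\|x+x_r\|^2\to0$. Every seminorm $\pi$ satisfies
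$$2\pi(x)^2+2\pi(x_r)^2-\pi(x+x_r)^2\ge(\pi(x)-\pi(x_r))^2\ge0.$$
So the left side tends to zero for each seminorm occurring in the norm. The seminorm $\nu(M_j\,\cdot)$ gives $M_jx_r\to M_jx$ in $X$. The first seminorm in $Q_j$ then gives $\|x_r-M_jx_r\|_1\to\|x-M_jx\|_1$. Therefore
$$\limsup_r\|x_r-x\|_1\le2\|x-M_jx\|_1 .$$
Letting $j\to\infty$, we get $x_r\to x$. Thus the norm is locally uniformly convex.

**Step 3.** *The mapping.* In Lemma 3.3 take $B=\{1/2\}$ and $h\equiv1$, and put $C=K_B$ and $T=T_h$. Then $\operatorname{diam}C\le2\lambda_1\le4$, and $F(T)=\emptyset$ by part (iii).

For $f,g\in C$, part (ii) gives $M_j(T^nf-T^ng)=0$ for $j<n$. By (5.2) and part (i),
$$\|T^nf-T^ng\|\le\lambda_n\|T^nf-T^ng\|_1=\lambda_n\|f-g\|_1\le\lambda_n\|f-g\|.\qquad\square$$

Convergence theorems usually assume that a fixed point exists. The next two results show that, without the Kadec–Klee property, this assumption does not make approximation possible.

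**Theorem 5.2.** *There are an equivalent UCED norm on $L^1[0,1]$ and a weakly compact convex set $C$ of diameter at most $4$ with the following property. For every Borel method on $C$ there is an asymptotically nonexpansive $T:C\to C$, with constants $\lambda_n$ and with $F(T)\ne\emptyset$, for which the method does not converge weakly to a fixed point.*

*Proof.* **Step 1.** *The norm.* On $X$ put
$$\|x\|^2=\|x\|_1^2+|JM_0x|^2+\sum_{j\ge1}w_j|J(M_j-M_0)x|^2 .$$
Then $\|x\|_1\le\|x\|\le2\|x\|_1$. If all the terms involving $J$ vanish, then $M_jx=0$ for all $j$, so $x=0$. By Lemma 2.1, the norm is UCED.

Let $B$ and $h$ be as in Lemma 3.3, let $f,g\in K_B$, and put $x=T_h^nf-T_h^ng$. Then $\|x\|_1=\|f-g\|_1$, $M_0x=M_0(f-g)$, and $(M_j-M_0)x=0$ for $j<n$. By (5.1),
$$\|x\|^2\le\Big(1+4\sum_{j\ge n}w_j\Big)\|f-g\|_1^2+|JM_0(f-g)|^2\le\lambda_n^2\|f-g\|^2 .$$
So every $T_h$ is asymptotically nonexpansive on $K_B$ with constants $\lambda_n$. Also $\operatorname{diam}K_B\le4$.

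**Step 2.** *The set.* Choose pairwise disjoint intervals $A_n$ $(n\in\mathbb N)$ and $Z_s$ $(s\in\mathbb S)$ in $[0,1]$, each of positive Lebesgue measure $\mu$. Using distinct Rademacher functions on $A_n$, choose sets $D_s\subset A_n$ for $|s|=n$ such that
$$\mu(D_s\triangle D_{s'})=\mu(A_n)/2\qquad(|s|=|s'|=n,\ s\ne s').$$
For $\alpha\in\mathbb N^{\mathbb N}$, let $b_\alpha$ be the indicator function of $\bigcup_n(D_{\alpha|n}\cup Z_{\alpha|n})$. Put $P=\{b_\alpha:\alpha\in\mathbb N^{\mathbb N}\}$.

The set $P$ is closed. Indeed, if $\{b_{\alpha^r}\}_r$ is Cauchy, the displayed identity shows that $\alpha^r|n$ is eventually constant for each $n$. These initial segments define a sequence $\alpha$. Then $b_{\alpha^r}\to b_\alpha$, because the measure of $\bigcup_{n>N}A_n\cup\bigcup_{|s|>N}Z_s$ tends to zero as $N\to\infty$.

Let $B$ be the closed convex hull of $P$, and put $C=K_B$. Every indicator function $b\in B$ belongs to $P$. To see this, note that $g\mapsto\|g-b\|_1$ is continuous and affine on $\{0\le g\le1\}$. Its infimum over $P$ therefore equals its infimum over $B$, which is zero.

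**Step 3.** *The mappings.* For $\theta\in\Theta$, let $h_\theta=2$ on $\bigcup_{s\notin\theta}Z_s$ and $h_\theta=1$ elsewhere. Put $T_\theta=T_{h_\theta}$. Since
$$\|T_\theta f-T_{\theta'}g\|_1\le\|f-g\|_1+2\sum_{s\in\theta\triangle\theta'}\mu(Z_s),$$
the mapping $(\theta,f)\mapsto T_\theta f$ is continuous.

By Lemma 3.3(iii), the fixed points of $T_\theta$ are the indicator functions in $B$ that vanish on $Z_s$ for every $s\notin\theta$. By Step 2,
$$F(T_\theta)=\{b_\alpha:\alpha\in[\theta]\}.$$
Lemma 3.2(i) completes the proof. □

For asymptotically quasi-nonexpansive mappings, the obstruction occurs arbitrarily close to Hilbert space, and no measurability assumption on the method is needed.

**Theorem 5.3.** *Let $0<\eta\le1/2$. There is a norm on $\ell_2$, with*
$$(1+\eta)^{-1}|x|\le\|x\|\le(1+\eta)|x|,$$
*that is UCED, is uniformly smooth and satisfies Opial's condition, and there is a closed convex set $C$ of diameter at most $4$, with the following property. For every method on $C$ there is a uniformly $21$-Lipschitzian asymptotically quasi-nonexpansive $T:C\to C$, with constants $\lambda_n$, for which the method does not converge weakly to a fixed point.*

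*Proof.* Identify $\ell_2$ with $H=\ell_2(\mathbb S)\oplus\ell_2$, and write its points as $x=(u,y)$.

**Step 1.** *The norm.* Let $\|\cdot\|_0$ be the norm whose closed unit ball is
$$\{x:|x|\le1\}+\{(0,y):|y|\le\eta\}.$$
Then $(1+\eta)^{-1}|x|\le\|x\|_0\le|x|$, and
$$\|(u,y)\|_0\ge|u|,\quad\text{with equality if }|y|\le\eta|u|.\tag{5.3}$$
Put
$$A(u,y)=\eta\big(u,(\sqrt{w_j}\,y_j)_j\big),\qquad\|x\|^2=\|x\|_0^2+|Ax|^2 .$$
This norm satisfies the stated bounds, and it is UCED by Lemma 2.1.

The dual norm of $\|\cdot\|_0$ is $|(u,y)|+\eta|y|$, which is uniformly convex. Indeed, let $x_r,x_r'$ be unit vectors for it whose sums have norms tending to $2$. Then $|x_r|+|x_r'|-|x_r+x_r'|\to0$. Hence $x_r/|x_r|-x_r'/|x_r'|\to0$, and renormalizing gives $x_r-x_r'\to0$. So $\|\cdot\|_0$ is uniformly smooth. The same is true of $(H,\|\cdot\|)$, which embeds isometrically in $(H,\|\cdot\|_0)\oplus_2(H,|\cdot|)$.

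For Opial's condition, let $x_r=(u_r,y_r)\rightharpoonup0$ and $x=(u,y)\ne0$. Pass to a subsequence that realizes $\liminf\|x_r+x\|$ and along which all the norms below converge. We have
$$\lim|u_r+u|\ge\lim|u_r|,\qquad\lim|y_r+y|\ge\lim|y_r|.$$
By symmetry and convexity, $\|(u,y)\|_0$ is a continuous function of $(|u|,|y|)$ that is nondecreasing in each variable. So $\lim\|x_r+x\|_0\ge\lim\|x_r\|_0$. Finally,
$$\lim|A(x_r+x)|^2=\lim|Ax_r|^2+|Ax|^2,$$
and $Ax\ne0$. This gives the required strict inequality.

**Step 2.** *Functions with prescribed zeros.* Let $\{e_s\}$ be the standard basis of $\ell_2(\mathbb S)$. For $s\in\mathbb S$ and $\alpha\in\mathbb N^{\mathbb N}$ put
$$p_s=\sum_{n\le|s|}4^{-n}e_{s|n},\qquad p_\alpha=\sum_{n\ge1}4^{-n}e_{\alpha|n},\qquad P=\{p_\alpha:\alpha\in\mathbb N^{\mathbb N}\}.$$
The set $P$ lies in the unit ball. It is closed, since initial segments stabilize along every Cauchy sequence in $P$. Define
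$$g_s(u)=\big(\tfrac12\,4^{-|s|}-|u-p_s|\big)^+,\qquad a_\theta(u)=\eta\max\Big\{\operatorname{dist}(u,P),\ \sup_{s\notin\theta}g_s(u)\Big\},$$
where the distance is Euclidean and $\sup\emptyset=0$. Each $a_\theta$ is $\eta$-Lipschitzian, and $(\theta,u)\mapsto a_\theta(u)$ is Borel.

Let $|s|=n$. If $\alpha|n=s$, then $|p_\alpha-p_s|\le4^{-n}/3$. Otherwise $|p_\alpha-p_s|\ge4^{-n}$. So $g_s(p_\alpha)>0$ exactly when $\alpha|n=s$, and
$$a_\theta^{-1}(0)=\{p_\alpha:\alpha\in[\theta]\}.\tag{5.4}$$

Distinct points $p_s$ with $|s|=n$ are more than $4^{-n}$ apart. Thus, for fixed $u$, at most one $s$ of each length has $g_s(u)>0$. As $g_s\le4^{-|s|}$, the supremum defining $a_\theta(u)$ is zero or is attained. It follows that $\{a_\theta(u):\theta\in\Theta\}$ is countable.

**Step 3.** *The mappings.* Put
$$C=\{(u,y):|u|\le1,\ |y|\le1\},\qquad T_\theta(u,y)=(u,S_{a_\theta(u)}y).$$
The diameter of $C$ is at most $2\sqrt2\sqrt{1+\eta^2}\le4$. Since $a_\theta(u)\le2\eta\le1$ for $|u|\le1$, we have $T_\theta(C)\subset C$. By Lemma 3.4 and (5.4),
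$$T_\theta^n(u,y)=(u,R^{n-1}S_{a_\theta(u)}y),\qquad F(T_\theta)=\{(p_\alpha,0):\alpha\in[\theta]\}.$$
By Lemma 3.4(iii), each $T_\theta^n$ is $9$-Lipschitzian for $|\cdot|$. Its Lipschitz constant for $\|\cdot\|$ is therefore at most $9(1+\eta)^2\le21$.

Let $(p,0)\in F(T_\theta)$ and $x=(u,y)\in C$, and write $T_\theta^nx=(u,y')$. Then $|y'|=a_\theta(u)\le\eta|u-p|$, and $y'_j=0$ for $j<n$. By (5.3) and (5.1),
$$\begin{aligned}\|T_\theta^nx-(p,0)\|^2&=(1+\eta^2)|u-p|^2+\eta^2\sum_{j\ge n}w_j(y_j')^2\\&\le\lambda_n^2(1+\eta^2)|u-p|^2\\&\le\lambda_n^2\|x-(p,0)\|^2 .\end{aligned}$$
So $T_\theta$ is asymptotically quasi-nonexpansive with constants $\lambda_n$ for every $\theta\in\Theta_\infty$. By Step 2 and Lemma 3.4(iii), the hypotheses of Lemma 3.2(ii) hold, and the theorem follows. □

**Remark 5.4.** By (5.3), the mappings $T_\theta$ with $\theta\in\Theta_\infty$ are quasi-nonexpansive for the uniformly smooth norm $\|\cdot\|_0$. Hence strict convexity cannot be omitted from Corollary 4.2(i).

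*Proof of Theorem 1.3.* Assume (a), with $k_N=1$ and $c_N=0$. Then (c) and (d) follow from Theorem 4.1.

For (b) we use a standard retraction argument. The mapping $T^N$ is nonexpansive, so Lemma 2.3 gives a nonexpansive retraction $\rho$ of $C$ onto $F(T^N)$. The mapping $T$ preserves $F(T^N)$ and agrees there with $T^{1+jN}$ for every $j$. Letting $j\to\infty$ shows that $T$ is nonexpansive on $F(T^N)$. By Theorem 1.1, $T\rho$ has a fixed point $x$. Then $x\in F(T^N)$, so $\rho x=x$ and $Tx=x$.

Now assume that (a) fails, and put
$$\lambda_n=\min\{2,\ k_n+c_n/4\}.$$
Then $1<\lambda_n\le2$, $\lambda_n\to1$, and $\lambda_nd\le k_nd+c_n$ for $0\le d\le4$. The sets in Theorems 5.1–5.3 have diameter at most $4$. So the mappings in those theorems satisfy the defining inequalities with the given constants $k_n$ and $c_n$, and all of them are uniformly Lipschitzian. Theorem 5.1 shows that (b) fails, Theorem 5.3 that (c) fails, and Theorem 5.2 that (d) fails. □
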